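\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{theorem}
\usepackage[colorlinks=true]{hyperref}

\def\R{{\mathbb R}}
\def\div{\operatorname{div}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\step}[1]{\par\bigskip\noindent{\bf #1}\par\medskip}
\newcommand{\fin}{\hfill$\blacksquare$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
{\theorembodyfont{\rmfamily} \newtheorem{remark}[theorem]{Remark}}

\title{Shape Derivatives in Heat Conduction up to Contact with the Wall:\\ A Curvature Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
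\maketitle

\begin{abstract}
We study the shape sensitivity of a heat storage functional for a composite whose two materials are separated by a contact resistance $R$. Azaiez, Doubova, Ervedoza, Jelassi and Mint Brahim computed its shape gradient for a smooth planar inclusion at positive distance from the wall of the container. We prove that the formula persists, with a continuous gradient, when a $C^2$ inclusion touches the wall along an arbitrary set, in any dimension. The only restriction concerns the points of contact with the insulated part of the wall at which exactly one principal curvature $k$ is nonzero. There we require $Rk<8/3$. In the plane we also expand the functional when this condition fails, and we show that the threshold $8/3$ is sharp.
\end{abstract}

\section{Introduction}

The materials used for thermal energy storage are often poor conductors, and conductive capsules are added to shorten the charging time. The bonding between a capsule and its surroundings is imperfect, so the temperature jumps across the interface in proportion to the heat flux. Choosing the position and the form of the capsules is thus a shape optimization problem for a heat equation with a contact resistance $R$.

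\medskip
Hadamard's method (see \cite{HP}) was applied to such interfaces by Allaire, Bogosel and Godoy \cite{ABG} in the steady case; see \cite{WBC} for recent multi-phase computations, and \cite{DLM} for shape differentials of the heat equation in perforated domains. Our starting point is the work of Azaiez, Doubova, Ervedoza, Jelassi and Mint Brahim \cite{ADEJM} on the unsteady problem. Their Theorem 2.3 gives the shape gradient for a smooth inclusion compactly contained in a square, under deformations which vanish near the wall. In both of their optimization experiments, however, the gradient method pushes the inclusion towards a wall. Optimality conditions are therefore needed at contact, where that theorem does not apply. The usual change of variables is not available there, because lifting the inclusion changes the topology of the surrounding material.

\medskip
Contact has been studied in other settings. Lauren\c{c}ot and Walker \cite{LW} differentiate the Dirichlet energy of a planar transmission problem up to contact, with a Dirichlet condition on the moving boundary. For Neumann problems, the energy in a closing gap is analyzed in \cite{CNS,MR}. For resistive interfaces, the closest results are the pointwise gradient estimates between two nearly touching inclusions, initiated by Fukushima, Ji, Kang and Li \cite{FJKL} and developed by Dong, Yang and Zhu \cite{DYZ1}, with finite conductivities treated in \cite{DYZ2,Rate}. They concern stationary problems and gaps which open quadratically around one point. For two balls of curvature $k$, they show that the gradient may blow up when $Rk>1$. To our knowledge, the differentiability of a shape functional at contact has not been studied for this model.

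\medskip
In this article we remove the separation from the wall in the theorem of \cite{ADEJM}, both for the inclusion and for the deformation. The dimension is arbitrary, the inclusion is only $C^2$, and the contact set may be degenerate or have positive area. No condition is needed on the heated wall. On the insulated wall we need $Rk<8/3$ at the contact points where exactly one principal curvature $k$ is nonzero, and nothing at the other ones. In particular, spherical capsules in $\R^3$ are covered for every $R$. The main ingredient is a Hardy inequality in the gap, with a weight adapted to the curvatures. In the plane we then show that, from the threshold on, a lift of size $s$ produces a term of order $s|\log s|$ or $s^\beta$ with $1/2<\beta<1$, and we identify its coefficient.

\medskip
Section \ref{Sec-Setting} contains the model, the main theorem, the case of balls and the proof. Section \ref{Sec-Sharp} treats planar inclusions beyond the threshold.

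\section{Mathematical setting and results}\label{Sec-Setting}

We first define the state for inclusions which may touch the wall. We then state the main result, specialize it to balls, and prove it.

\subsection{Statement of the problem}

Let $d\geq2$ and
$$
\Omega=(0,1)^d,\qquad \Gamma_0=(0,1)^{d-1}\times\{0\},\qquad \Gamma_n=\partial\Omega\setminus\Gamma_0 .
$$
We fix positive constants $\kappa$, $R$, $U_M$ and $T$. An \emph{inclusion} is a nonempty open set $\O\subset\Omega$ of class $C^2$. We put
$$
\S=\Omega\setminus\overline\O,\qquad \Sigma=\partial\O,\qquad K_0=\Sigma\cap\Gamma_0,\qquad K_n=\Sigma\cap\Gamma_n,\qquad K=K_0\cup K_n .
$$
By the interior ball property, $\Sigma$ meets $\partial\Omega$ only in the open faces of the cube, so $K_0$ and $K_n$ are compact. The unit normal $n$ on $\Sigma$ points into $\O$. We write $\nabla_\Sigma$ and $\div_\Sigma$ for the tangential operators, $H=-\div_\Sigma n$ for the sum of the principal curvatures, and $[z]=z_\O-z_\S$ for the jump of a pair $z=(z_\S,z_\O)$. The norm of $L^2(\Omega)$ is denoted by $\|\cdot\|$.

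When $K=\emptyset$, the temperature in the model of \cite{ADEJM} solves
\begin{equation}\label{Eq-u}
\left\{\begin{array}{ll}
\partial_tu_\S-\Delta u_\S=0 &\text{ in }(0,T)\times\S,\\[1mm]
\partial_tu_\O-\kappa\Delta u_\O=0 &\text{ in }(0,T)\times\O,\\[1mm]
\partial_nu_\S=\kappa\partial_nu_\O=[u]/R &\text{ on }(0,T)\times\Sigma,\\[1mm]
\partial_nu_\S=0 &\text{ on }(0,T)\times\Gamma_n,\\[1mm]
u_\S=U_M &\text{ on }(0,T)\times\Gamma_0,\\[1mm]
u(0,\cdot)=0&\text{ in }\Omega.
\end{array}\right.
\end{equation}
For a general inclusion we use the variational form. Let $V=V_\O$ be the space of pairs $z\in H^1(\S)\times H^1(\O)$ such that $z_\S=0$ on $\Gamma_0\setminus K$ and the trace of $z_\S$ belongs to $L^2(\Sigma\setminus K)$. These traces exist locally, since $\S$ is Lipschitz away from $K$. We extend the trace of $z_\S$ to the whole of $\Sigma$ by
\begin{equation}\label{Convention}
z_\S=0\ \text{ on }K_0,\qquad z_\S=z_\O\ \text{ on }K_n,
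\end{equation}
and we set
$$
a(z,\varphi)=\int_\S\nabla z_\S\cdot\nabla\varphi_\S+\kappa\int_\O\nabla z_\O\cdot\nabla\varphi_\O+\frac1R\int_\Sigma[z][\varphi]\,d\sigma,\qquad \|z\|_V^2=\|z\|^2+a(z,z).
$$
The trace theorem in $\O$ gives
\begin{equation}\label{Trace}
\|z_\S\|_{L^2(\Sigma)}+\|z_\O\|_{L^2(\Sigma)}\leq C\|z\|_V .
\end{equation}
The form $a$ is closed and densely defined in $L^2(\Omega)$. Let $\cL=\cL_\O$ be the associated self-adjoint operator. The state $u$ and the adjoint state $g$ are defined by
\begin{equation}\label{Def-ug}
u=U_M+v,\qquad v(t)=-U_Me^{-t\cL}1,\qquad g(t)=\int_t^Te^{-(\tau-t)\cL}\one_\S v(\tau)\,d\tau .
\end{equation}
Truncation decreases $a$, so $0\leq u\leq U_M$. The functional to be minimized is
$$
J(\O)=\int_0^T\!\!\int_\S|u_\S-U_M|^2\,dx\,dt .
$$

\begin{remark}
For $K=\emptyset$, these are the solution of \eqref{Eq-u}, the adjoint state and the functional of \cite{ADEJM}. We prove below that $J(\O_j)\to J(\O)$ whenever $\O_j\Subset\Omega$ tends to $\O$ in $C^2$. Hence \eqref{Convention} yields the only continuous extension of $J$ to touching inclusions. \fin
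\end{remark}

\subsection{The shape derivative up to contact: main result}

For a vector field $f$ with small norm $\|f\|_{C^2}$ on $\R^d$, we put $\O_f=(Id+f)(\O)$. The field need not vanish on $\partial\Omega$, nor be tangent to it. The principal curvatures of $\Sigma$ are nonnegative on $K$, and our assumption on them is the following:
\begin{equation}\label{C}\tag{C}
\text{if exactly one principal curvature $k$ of $\Sigma$ is nonzero at a point of $K_n$, then }\ Rk<\frac83 .
\end{equation}

\begin{theorem}\label{ThmMain}
Let $\O$ be an inclusion satisfying \eqref{C}. Then the traces of $u_\S$, $u_\O$, $g_\S$, $g_\O$ belong to $H^1(\Sigma)$ for $0<t<T$, and the integrand in
\begin{multline}\label{Grad}
G_\O=\int_0^T\Big((u_\S-U_M)^2+2\Big(\frac{\kappa-1}{\kappa R^2}+\frac HR\Big)[u][g]-2[u\,\partial_tg]\\
+2\kappa\nabla_\Sigma u_\O\cdot\nabla_\Sigma g_\O-2\nabla_\Sigma u_\S\cdot\nabla_\Sigma g_\S\Big)\,dt
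\end{multline}
belongs to $L^1((0,T)\times\Sigma)$. As $\|f\|_{C^2}\to0$ with $\O_f\subset\Omega$, we have
\begin{equation}\label{Expansion}
J(\O_f)=J(\O)+\int_\Sigma G_\O\,f\cdot n\,d\sigma+o\big(\|f\|_{L^\infty(\Sigma)}\big).
\end{equation}
Moreover $\O_f$ satisfies \eqref{C} for small $f$, and $G_{\O_f}\circ(Id+f)\to G_\O$ in $L^1(\Sigma)$.
\end{theorem}

The proof is in Section \ref{Sec-Proof}.

\begin{remark}
If the flow $X_f(s,\cdot)$ of a smooth field keeps $\O$ inside $\Omega$ for small $s\geq0$, then \eqref{Expansion} shows that $s\mapsto J(X_f(s,\O))$ has the right derivative $\int_\Sigma G_\O f\cdot n\,d\sigma$ at $0$. For $d=2$, $K=\emptyset$ and smooth $\O$, this is \cite[Theorem 2.3]{ADEJM}. The two expressions of the gradient are related by the identity $\Delta z=\Delta_\Sigma z-H\partial_nz+D^2z\,n\cdot n$ and an integration by parts in time. \fin
\end{remark}

\subsection{Shape derivative when $\O$ is a ball}

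Fix $r<1/2$ and let $\mathcal J(x_0)=J(B(x_0,r))$ for $x_0$ in the closed cube $[r,1-r]^d$. All the principal curvatures equal $1/r$. Therefore, if $d\geq3$, or if $d=2$ and $R<8r/3$, the function $\mathcal J$ is of class $C^1$ on the whole closed cube, and
$$
\nabla\mathcal J(x_0)=-\int_{\partial B(x_0,r)}G_{B(x_0,r)}(x)\,\frac{x-x_0}{r}\,d\sigma .
$$
Every optimal center $x_*$, touching or not, then satisfies $\nabla\mathcal J(x_*)\cdot(x_0-x_*)\geq0$ for all admissible $x_0$. This applies to the experiments of \cite{ADEJM}, where $R=10^{-2}$ and $r$ is about $0.2$. In the remaining case $d=2$, $R\geq8r/3$, Theorem \ref{ThmSharp} shows that $\mathcal J$ is not even Lipschitz, except possibly for a discrete set of times $T$.

\subsection{Proof of Theorem \ref{ThmMain}}\label{Sec-Proof}

We call \emph{interior approximation} of $\O$ a sequence $\O_j=\Phi_j(\O)\Subset\Omega$ with $\|\Phi_j-Id\|_{C^2}\to0$. The homotheties $T_\lambda$ of ratio $\lambda\uparrow1$ about the center of $\Omega$, modified far from $\Omega$, provide one. Objects attached to $\O_j$ carry the index $j$, and functions on $\Sigma_j$ are identified with functions on $\Sigma$ through $\Phi_j$. Constants do not depend on $j$, which is taken large. We first prove the formula away from the wall, and then show that $G_{\O_j}\to G_\O$.

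We use the following regularity theorem and its local version \cite[Chapter 2]{Grisvard}: on a bounded $C^{1,1}$ open set, $z\mapsto(z-\kappa\Delta z,\partial_nz)$ is an isomorphism from $H^2(\O)$ onto $L^2(\O)\times H^{1/2}(\Sigma)$. In particular, elements of $\mathscr D(\cL_j)$ are $H^2$ on each side of $\Sigma_j$ and up to the open faces of $\Omega$.

\step{Step 1: Estimates in time.}

For $0<t\leq T$, the function $b=\min(1,x_d/\sqrt t)$ belongs to $V$ and has no jump. It satisfies $\|1-b\|\leq t^{1/4}$ and $\|b\|_V\leq Ct^{-1/4}$. Applying the spectral theorem to $1-b$ and to $b$, we get
\begin{equation}\label{Time-v}
\|(1+\cL)^\theta v(t)\|\leq Ct^{1/4-\theta},\qquad 1/2\leq\theta\leq2 .
\end{equation}
Thus $v\in W^{1,1}(0,T;L^2(\Omega))$. It follows that $\cL g=\partial_tg+\one_\S v$ for every $t$, with
\begin{equation}\label{dtg}
\partial_tg(t)=-e^{-(T-t)\cL}\one_\S v(T)+\int_t^Te^{-(\tau-t)\cL}\one_\S\partial_tv(\tau)\,d\tau .
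\end{equation}
Consequently
\begin{equation}\label{Time-g}
\|\partial_tg(t)\|+\|(1+\cL)g(t)\|\leq C,\qquad\|\partial_tg(t)\|_V\leq C\big(t^{-1/4}+(T-t)^{-1/2}\big).
\end{equation}
None of these constants depends on $\O$.

\step{Step 2: The derivative away from the wall.}

Let $\O\Subset\Omega$ and let $f$ be of class $C^2$. We claim that
\begin{equation}\label{Interior}
\frac d{ds}J(\O_{sf})\Big|_{s=0}=\int_\Sigma G_\O\,f\cdot n\,d\sigma .
\end{equation}
We follow the change of variables of \cite{ADEJM}, but integrate by parts so that only $H^2$ regularity is needed. We may assume that $f$ has compact support in $\Omega$. Let $v^s$ and $a^s$ be the pullbacks by $Id+sf$ of the function $v$ and of the form $a$ attached to $\O_{sf}$, and let $m^s=\det(I+sDf)$. Then
$$
\frac d{dt}\int_\Omega m^sv^s\varphi+a^s(v^s,\varphi)=0\quad(\varphi\in V),\qquad v^s(0)=-U_M .
$$
The form $a^s$ and the $C^1$ multiplier $m^s$ depend smoothly on $s$. By the implicit function theorem, $v^s$ has a derivative $\dot v$ at $s=0$ in $L^2(0,T;V)\cap H^1(0,T;V')$. With $M_f=(\div f)I-Df-Df^t$, the derivative of $a^s$ is
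$$
\dot a(v,g)=\int_\S M_f\nabla v\cdot\nabla g+\kappa\int_\O M_f\nabla v\cdot\nabla g+\frac1R\int_\Sigma[v][g]\div_\Sigma f\,d\sigma .
$$
Testing with $g$ gives $\int_0^Ta^s(v^s,g)=\int_0^T\!\int_\Omega m^s(v^s+U_M)\partial_tg$. We differentiate this identity and use $\cL g=\partial_tg+\one_\S v$ to eliminate $\int_0^T\!\int_\S v\dot v$. This yields
\begin{equation}\label{Distributed}
\frac d{ds}J(\O_{sf})\Big|_{s=0}=\int_0^T\Big(\int_\S v^2\div f+2\int_\Omega u\,\partial_tg\,\div f-2\dot a(v,g)\Big)dt .
\end{equation}
For $H^2$ functions we have
$$
M_f\nabla v\cdot\nabla g=\div\big((\nabla v\cdot\nabla g)f-(f\cdot\nabla v)\nabla g-(f\cdot\nabla g)\nabla v\big)+(f\cdot\nabla v)\Delta g+(f\cdot\nabla g)\Delta v .
$$
We integrate this in $\S$ and in $\O$ and use the interface conditions. The tangential part of $f$ contributes $R^{-1}\int_\Sigma f\cdot\nabla_\Sigma([v][g])$. Since $\int_\Sigma\div_\Sigma([v][g]f)=-\int_\Sigma H[v][g]f\cdot n$, we find
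\begin{multline*}
\dot a(v,g)=\int_\Sigma\Big(\nabla_\Sigma v_\S\cdot\nabla_\Sigma g_\S-\kappa\nabla_\Sigma v_\O\cdot\nabla_\Sigma g_\O-\Big(\frac{\kappa-1}{\kappa R^2}+\frac HR\Big)[v][g]\Big)f\cdot n\,d\sigma\\
-\int_{\S\cup\O}\big((f\cdot\nabla v)(\partial_tg+\one_\S v)-(f\cdot\nabla g)\partial_tu\big).
\end{multline*}
By Step 1, the last term may be integrated by parts in time, with $u(0)=g(T)=0$. The volume terms in \eqref{Distributed} then add up to the time integral of
$$
\int_\S\div(v^2f)+2\int_{\S\cup\O}\div(u\,\partial_tg\,f)=\int_\Sigma\big(v_\S^2-2[u\,\partial_tg]\big)f\cdot n\,d\sigma .
$$
This proves \eqref{Interior}.

\step{Step 3: The gap, and convergence of the resolvents.}

Let $\O_j$ be an interior approximation of $\O$. Near $P\in K$ we use orthonormal coordinates $(x,y)\in\R^{d-1}\times\R$ centered at $P$, in which $\Omega$ is locally $\{y>0\}$. Over a small ball $B=B_\delta\subset\R^{d-1}$, the surfaces $\Sigma_j$ and $\Sigma$ are graphs of functions $h_j>0$ and $h_\infty\geq0$, and $h_j\to h_\infty$ in $C^2(\overline B)$. We usually write $h$ for $h_j$, we assume $h\leq1$, and we set
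$$
Q=\{x\in B,\ 0<y<h(x)\},\qquad\widehat\varphi(x)=\varphi(x,h(x)),\qquad\mu=(1+|\nabla h|^2)^{1/2}.
$$
For $\varphi\in H^1(Q)$, integration along vertical segments gives
\begin{equation}\label{Vertical}
|\varphi(x,y)-\widehat\varphi(x)|^2\leq h\int_0^h|\partial_y\varphi|^2dy,\qquad
\Big|\frac1h\int_0^h\varphi^2dy-\widehat\varphi^{\,2}\Big|\leq2\sqrt h\Big(\widehat\varphi^{\,2}+\int_0^h|\partial_y\varphi|^2dy\Big).
\end{equation}
The next lemma is a convergence of forms in the spirit of \cite{Mosco}. It does not use \eqref{C}.

\begin{lemma}\label{LemRes}
Let $F_j\to F$ in $L^2(\Omega)$, $z_j=(1+\cL_j)^{-1}F_j$ and $z=(1+\cL)^{-1}F$. Then $z_j\to z$ in $L^2(\Omega)$, and both traces of $z_j$ converge to those of $z$ in $L^2(\Sigma)$.
\end{lemma}

\noindent{\it Proof.} Consider the pairs $(\varphi_1|_\S,\varphi_2|_\O)$ with $\varphi_1,\varphi_2\in H^1(\Omega)$, $\varphi_1=0$ on $\Gamma_0$ and $\varphi_1=\varphi_2$ near $K_n$. We first check that they are dense in $V$. Given $\varphi\in V$, let $\varphi_2$ extend $\varphi_\O$. Let $\chi$ be smooth, equal to $1$ near $K_n$ and to $0$ near $\overline{\Gamma_0}$, and put $w=\varphi_\S-\chi\varphi_2$. Near $K$ we have $h_\infty\leq C\operatorname{dist}(\cdot,K)^2$. Hence \eqref{Vertical}, used with $h_\infty$, shows that $w/\operatorname{dist}(\cdot,K)\in L^2(\S)$. Cutting $w$ off at distance $\eta$ from $K$ therefore gives functions $w_\eta$ which tend to $w$ in $H^1(\S)$ and in $L^2(\Sigma\setminus K)$. Each $w_\eta$ has an extension in $H^1(\Omega)$ which vanishes near $K$, and we take $\varphi_1=\chi\varphi_2+w_\eta$.

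The norms $\|z_j\|_{V_j}$ are bounded. Along a subsequence, $z_j$, $\one_{\S_j}\nabla z_j$ and $\one_{\O_j}\nabla z_j$ converge weakly in $L^2(\Omega)$ to $\tilde z$, $\one_\S\nabla\tilde z$ and $\one_\O\nabla\tilde z$, for some $\tilde z\in H^1(\S)\times H^1(\O)$. In $L^2(\Sigma)$, the trace $z_{j,\O}$ converges strongly to $\tilde z_\O$, and $z_{j,\S}$ has a weak limit $\vartheta$. Away from $K$ the domains are uniformly Lipschitz, so $\vartheta=\tilde z_\S$ on $\Sigma\setminus K$ and $\tilde z_\S=0$ on $\Gamma_0\setminus K$. Thus $\tilde z\in V$. Also $\vartheta=0$ on $K_0$, by the first inequality in \eqref{Vertical} with $y=0$.

We test the equation of $z_j$ with $(\varphi_1|_{\S_j},\varphi_2|_{\O_j})$ and pass to the limit. The values of $\vartheta$ on $K_n$ play no role, because $\varphi_1=\varphi_2$ there. By density, $\tilde z=z$. Finally
$$
\|z\|_V^2+\frac1R\int_{K_n}|z_\O-\vartheta|^2d\sigma\leq\lim\|z_j\|_{V_j}^2=\lim\int_\Omega F_jz_j=\|z\|_V^2 .
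$$
So $\vartheta=z_\O$ on $K_n$, and the weak convergences are strong. \fin

\medskip
Strong resolvent convergence implies strong convergence of bounded continuous functions of the operators \cite[Theorem VIII.20]{RS}. Hence
\begin{equation}\label{Calculus}
\phi(\cL_j)F_j\to\phi(\cL)F\ \text{ in }L^2(\Omega)\quad\text{for every bounded continuous }\phi:[0,\infty)\to\R .
\end{equation}
In particular $J(\O_j)\to J(\O)$, for every inclusion $\O$.

\step{Step 4: A Hardy inequality in the gap.}

Let $P\in K$ and $A=D^2h_\infty(0)\geq0$. The eigenvalues of $A$ are the principal curvatures at $P$. For each $\eps\in(0,1)$, if $\delta$ is small and $j$ is large, then on $B_\delta$
\begin{equation}\label{Glaeser}
h+|\nabla h|\leq\eps,\qquad|D^2h-A|\leq\eps,\qquad(A+\eps I)^{-1}\nabla h\cdot\nabla h\leq2h .
\end{equation}
The last bound is a form of Glaeser's inequality \cite{Glaeser}. To prove it, fix a ball on which the second bound holds, and take $\delta$ so small that $x-\xi$ stays in that ball for $x\in B_\delta$ and $\xi=(A+\eps I)^{-1}\nabla h(x)$. Then $0\leq h(x-\xi)\leq h(x)-\frac12\xi\cdot\nabla h(x)$.

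A \emph{test function} is an element of $H^1(Q)$ which vanishes near $|x|=\delta$, and also on $\{y=0\}$ if $P\in K_0$. We put
$$
E(w,\varphi)=\int_Q\nabla w\cdot\nabla\varphi+\frac1R\int_B\widehat w\,\widehat\varphi\,\mu\,dx .
$$

\begin{lemma}\label{LemHardy}
Let $P\in K_0$, or let $P$ be a point of $K_n$ at which \eqref{C} holds. There are $\delta,C>0$, $c\in(0,1)$ and, for large $j$, a function $\rho\in C^1(\overline B)$ such that $h/C\leq\rho\leq Ch$, $|\nabla h|^2+|\nabla\rho|^2\leq Ch$, and
\begin{equation}\label{Hardy}
\int_Q\frac{|\nabla\rho|^2}{4\rho^2}\,\varphi^2\leq(1-c)E(\varphi,\varphi)\qquad\text{for every test function }\varphi .
\end{equation}
\end{lemma}

\noindent{\it Proof.} In this proof the implied constants depend only on $A$ and $d$. By \eqref{Glaeser}, $|\nabla h|^2\leq2(|A|+\eps)h$. If $P\in K_0$, we take $\rho=h$ and use $\int_0^h\varphi^2dy\leq h^2\int_0^h|\partial_y\varphi|^2dy$ together with $|\nabla h|\leq\eps$.

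Let $P\in K_n$. We look for $\rho$ and for a $C^1$ vector field $b(x)$, with $|b|^2+|\div b|\leq C/h$, such that for small $\eps$
\begin{equation}\label{Theta}
\Theta:=\frac{h|\nabla\rho|^2}{4\rho^2}+h|b|^2-\div(hb)\leq\Theta_0+O(\sqrt\eps),\qquad\text{with a constant }\Theta_0\in[0,1/R) .
\end{equation}

Suppose first that $\operatorname{rank}A\leq1$, and put $k=|A|=\operatorname{tr}A$. With $\rho=h$ and $b=\nabla h/(4h)$,
$$
\Theta=\frac5{16}\frac{|\nabla h|^2}h-\frac{\Delta h}4\leq\frac{5k}8-\frac k4+O(\eps).
$$
So \eqref{Theta} holds with $\Theta_0=3k/8$, which is less than $1/R$ by \eqref{C}.

Suppose now that $m=\operatorname{rank}A\geq2$. Let $A^+$ be the pseudo-inverse of $A$, let $\Pi$ be the orthogonal projection on its range, and let $2/\Lambda$ be the smallest positive eigenvalue of $A$. Set
$$
\xi=A^+\nabla h,\qquad q=\tfrac12\xi\cdot\nabla h=\tfrac12A\xi\cdot\xi,\qquad\rho=\Lambda(h-q)+|\xi|^2,\qquad b=\xi/\rho .
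$$
We have $2q/|A|\leq|\xi|^2\leq\Lambda q$. Moreover \eqref{Glaeser} gives $h-q\geq-C\eps h$ and $|(I-\Pi)\nabla h|^2\leq2\eps h$. Hence $h/|A|\leq\rho\leq\Lambda h$ for small $\eps$. Since $D\xi=\Pi+O(\eps)$ and $\nabla q=D^2h\,\xi=\Pi\nabla h+O(\eps\sqrt h)$, we also have $\nabla\rho=2\xi+O(\sqrt{\eps h})$. Using $2q+mh\geq4q-C\eps h$, we obtain
$$
\Theta=\frac{4h|\xi|^2}{\rho^2}-\frac{2q+mh}\rho+O(\sqrt\eps)\leq\frac{4(h-q)(|\xi|^2-\Lambda q)}{\rho^2}+O(\sqrt\eps)\leq O(\sqrt\eps).
$$
So \eqref{Theta} holds with $\Theta_0=0$, whatever the value of $R$.

In both cases, an integration by parts gives
$$
0\leq\int_Q|\nabla_x\varphi+b\varphi|^2=\int_Q\big(|\nabla_x\varphi|^2+(|b|^2-\div b)\varphi^2\big)-\int_B(b\cdot\nabla h)\widehat\varphi^{\,2}.
$$
Let $I$ be the left-hand side of \eqref{Hardy}. We add $I$ to both sides and replace the vertical means of $\varphi^2$ by $\widehat\varphi^{\,2}$, using \eqref{Vertical}. This yields
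$$
I\leq\int_Q\big(|\nabla_x\varphi|^2+C\sqrt\eps\,|\partial_y\varphi|^2\big)+(\Theta_0+C\sqrt\eps)\int_B\widehat\varphi^{\,2}.
$$
Directly from \eqref{Vertical}, we also have $I\leq C\sqrt\eps\int_Q|\partial_y\varphi|^2+C\int_B\widehat\varphi^{\,2}$. Fix $\eps$ small. A convex combination of these two bounds, with a small weight on the second, proves \eqref{Hardy}. \fin

\step{Step 5: An estimate of the gradient on the interface.}

Let $P$ be as in Lemma \ref{LemHardy}, let $z\in\mathscr D(\cL_j)$, and let $U\in H^2(\R^d)$ extend $z_\O$. We subtract from $z_\S$ its expected profile in the gap:
$$
w=z_\S-W,\qquad W=U\ \text{ if }P\in K_n,\qquad W=yU/R\ \text{ if }P\in K_0 .
$$
We introduce three functions of $x\in B$:
\begin{gather*}
e_0=\widehat w^{\,2}+\int_0^h|\nabla w|^2dy,\qquad e=\frac{e_0}h+|\widehat{\nabla w}|^2,\\
\mathcal D=\int_0^h\big(|\cL_jz|^2+|\nabla U|^2+|D^2U|^2\big)dy+\Big(h+\frac{|\nabla h|^2}h\Big)\big(\widehat U^2+|\widehat{\nabla U}|^2\big).
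\end{gather*}

\begin{lemma}\label{LemCacc}
For every Lipschitz function $\zeta$ with compact support in $B$,
\begin{equation}\label{Cacc}
\int_B\zeta^2e\leq C\int_B\big((\zeta^2+|\nabla\zeta|^2)e_0+\zeta^2\mathcal D\big).
\end{equation}
\end{lemma}

\noindent{\it Proof.} For test functions, $E(z_\S,\varphi)=\int_Q(\cL_jz)\varphi+R^{-1}\int_B\widehat U\widehat\varphi\mu$. We subtract $E(W,\varphi)$ and integrate by parts, only in $x$ if $P\in K_n$. This gives
\begin{equation}\label{Eq-w}
E(w,\varphi)=\int_Q(F\varphi+Y\partial_y\varphi)+\int_B\psi\,\widehat\varphi,
\end{equation}
where
$$
\begin{array}{llll}
F=\cL_jz+\Delta_xU,&Y=-\partial_yU,&\psi=\nabla h\cdot\widehat{\nabla_xU}&\text{ if }P\in K_n,\\[2mm]
F=\cL_jz+\Delta W,&Y=0,&\psi=\dfrac{\mu-1}R\widehat U-\dfrac{\mu h}R\Big(\dfrac{\widehat U}R+\partial_nU\Big)&\text{ if }P\in K_0 .
\end{array}
$$
If $P\in K_n$, the interface conditions give $\partial_nw=(1/\kappa-1)\widehat w/R$ and $\widehat{\partial_yU}=\psi-\mu\widehat w/(\kappa R)$. If $P\in K_0$, they give $\partial_nw=\psi/\mu-\widehat w/R$. With \eqref{Vertical} applied to $\partial_yU$, we get in both cases
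\begin{equation}\label{Data}
\int_0^h\Big(F^2+\frac{Y^2}h+|\Delta w|^2\Big)dy+\frac{\psi^2}h+|\partial_nw|^2\leq C(e_0+\mathcal D).
\end{equation}

Put $\theta=\zeta\rho^{-1/2}$ and $\varphi=\theta w$. We use Agmon's identity \cite{Agmon}
$$
E(w,\theta\varphi)=E(\varphi,\varphi)-\int_Qw^2|\nabla\theta|^2,
$$
which follows from the product rule. Since $w\nabla\theta=\rho^{-1/2}w\nabla\zeta-\varphi\nabla\rho/(2\rho)$, Young's inequality, \eqref{Hardy} and \eqref{Vertical} give
$$
\int_Qw^2|\nabla\theta|^2\leq(1-c^2)E(\varphi,\varphi)+C\int_B|\nabla\zeta|^2e_0 .
$$
We now use $\theta\varphi$ as a test function in \eqref{Eq-w}. We have $\partial_y(\theta\varphi)=\theta\partial_y\varphi$ and $\int_Q\varphi^2/h\leq CE(\varphi,\varphi)$. By \eqref{Data}, it follows that
$$
|E(w,\theta\varphi)|\leq CE(\varphi,\varphi)^{1/2}\Big(\int_B\zeta^2(e_0+\mathcal D)\Big)^{1/2}.
$$
Therefore $E(\varphi,\varphi)$ is bounded by the right-hand side of \eqref{Cacc}. As $\theta\nabla w=\nabla\varphi-w\nabla\theta$, so is $\int_B\zeta^2e_0/h$.

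It remains to bound $\widehat{\nabla w}$. We integrate over $Q$ the Rellich identity
$$
\div\big(|\nabla w|^2X-2(X\cdot\nabla w)\nabla w\big)=|\nabla w|^2\div X-2DX\nabla w\cdot\nabla w-2(X\cdot\nabla w)\Delta w,
$$
with the vertical field $X=(0,\zeta^2y/h)$. This field vanishes on the wall, and $|DX|\leq C(\zeta^2/h+h|\nabla\zeta|^2)$. The flux through the graph is $\zeta^2(|\widehat{\nabla w}|^2-2\mu\,\widehat{\partial_yw}\,\partial_nw)\,dx$. Hence, for any $w\in H^2(Q)$,
\begin{equation}\label{Rellich}
\int_B\zeta^2|\widehat{\nabla w}|^2\leq C\int_B\zeta^2|\partial_nw|^2+C\int_Q\Big(\Big(\frac{\zeta^2}h+h|\nabla\zeta|^2\Big)|\nabla w|^2+h\zeta^2|\Delta w|^2\Big).
\end{equation}
Together with \eqref{Data}, this proves \eqref{Cacc}. \fin

\step{Step 6: Convergence of the traces in $H^1(\Sigma)$.}

\begin{lemma}\label{LemH1}
Assume \eqref{C}. In Lemma \ref{LemRes}, both traces of $z_j$ are bounded in $H^1(\Sigma)$ by $C\|F_j\|$, and they converge strongly in $H^1(\Sigma)$.
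\end{lemma}

\noindent{\it Proof.} We define $U_j$ by applying a fixed extension operator to $z_{j,\O}\circ\Phi_j$ and composing with $\Phi_j^{-1}$. The Neumann problems in $\O_j$, pulled back to $\O$, are operators from $H^2(\O)$ to $L^2(\O)\times H^{1/2}(\Sigma)$ which converge in norm to an isomorphism. Thus
\begin{equation}\label{H2}
\|U_j\|_{H^2}\leq C\big(\|F_j\|+\|[z_j]\|_{H^{1/2}(\Sigma)}\big).
\end{equation}
Near $P\in K$, Lemma \ref{LemCacc} with a fixed cutoff gives
\begin{equation}\label{Local}
\int_{B_{\delta/2}}e\leq C\big(\|F_j\|^2+\|U_j\|_{H^2}^2\big).
\end{equation}
On compact subsets of $\Sigma\setminus K$, local regularity bounds $z_{j,\S}$ in $H^{3/2}$ by $C\|F_j\|$. A finite covering yields $\|[z_j]\|_{H^1(\Sigma)}\leq C(\|F_j\|+\|[z_j]\|_{H^{1/2}(\Sigma)})$. Since $\|[z_j]\|_{L^2(\Sigma)}\leq C\|F_j\|$, the last term is absorbed by interpolation. With \eqref{H2}, this proves the bound.

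By Lemma \ref{LemRes}, $[z_j]$ now converges in $H^{1/2}(\Sigma)$. Hence $U_j\circ\Phi_j$ converges in $H^2(\R^d)$, and the traces of $U_j$ and $W_j$ converge in $H^1$. Also, $z_{j,\S}$ converges in $H^1$ on compact subsets of $\Sigma\setminus K$. It thus suffices to show that, near each $P\in K$,
\begin{equation}\label{NoConc}
\lim_{\eta\to0}\ \limsup_{j\to\infty}\int_{B_{\delta/4}\cap\{h_j<\eta^2\}}e=0 .
\end{equation}
Let $\chi\in C_c^\infty(B_{\delta/2})$ equal $1$ on $B_{\delta/4}$. Let $\theta(h)$ equal $1$ for $h\leq\eta^2$, equal $0$ for $h\geq\eta$, and be affine in $\log h$ in between. We take $\zeta=\chi\,\theta(h_j)$ in \eqref{Cacc}. Since $e_0\leq he$ and $|\nabla h|^2\leq Ch$, the integral in \eqref{NoConc} is at most
$$
C\big(\eta+|\log\eta|^{-2}\big)\int_{B_{\delta/2}}e+C\int_{B\cap\{h_j<\eta\}}\mathcal D .
$$
The first term is small by \eqref{Local}. In the second, the volume part of $\mathcal D$ is the integral of an equi-integrable sequence over a set of measure $O(\eta)$. The other part is the product of the equi-integrable sequence $\widehat U_j^2+|\widehat{\nabla U_j}|^2$ and of the bounded sequence $\omega_j=h_j+|\nabla h_j|^2/h_j$. For large $j$,
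$$
\{h_j<\eta\}\subset\{0<h_\infty<2\eta\}\cup\{h_\infty=0\},
$$
and the measure of the first set on the right tends to $0$ with $\eta$. On the second set $\nabla h_\infty=0$, so $D^2h_\infty=0$ at almost every point of it. At such a point, \eqref{Glaeser} applies with $A=0$ and any $\eps$, so $\omega_j\to0$ there. Vitali's theorem gives \eqref{NoConc}. \fin

\step{Step 7: Passing to the limit in the gradient.}

Fix $t\in(0,T)$. By \eqref{Calculus}, \eqref{dtg} and dominated convergence, $(1+\cL_j)v_j(t)$ and $(1+\cL_j)g_j(t)$ converge in $L^2(\Omega)$ to $(1+\cL)v(t)$ and $(1+\cL)g(t)$. By Lemma \ref{LemH1}, the traces of $v_j(t)$ and $g_j(t)$ converge in $H^1(\Sigma)$. The traces of $\partial_tg_j(t)$ converge in $L^2(\Sigma)$. Indeed, \eqref{Calculus} and Lemma \ref{LemRes} apply to the first term and to the integrand of \eqref{dtg}, and the traces of the integrand are bounded by $C(\tau-t)^{-1/2}\tau^{-3/4}$.

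The integrand of \eqref{Grad} for $\O_j$ therefore converges in $L^1(\Sigma)$ to the one for $\O$. By \eqref{Trace}, \eqref{Time-v}, \eqref{Time-g}, Lemma \ref{LemH1} and $0\leq u_j\leq U_M$, its norm is at most $C(t^{-3/4}+(T-t)^{-1/2})$. This proves the first assertion of the theorem, and shows that
\begin{equation}\label{ConvG}
G_{\O_j}\to G_\O\ \text{ in }L^1(\Sigma)\quad\text{for every interior approximation of }\O .
\end{equation}

Now let $\O_f\subset\Omega$. For $0\leq\theta\leq1$ and $\lambda<1$, put $X_{\lambda,\theta}=T_\lambda\circ(Id+\theta f)$. Since $\Omega$ is convex, $X_{\lambda,\theta}(\O)\Subset\Omega$. By \eqref{Interior},
$$
\frac d{d\theta}J(X_{\lambda,\theta}(\O))=\lambda\int_{X_{\lambda,\theta}(\Sigma)}G_{X_{\lambda,\theta}(\O)}\,(f\circ X_{\lambda,\theta}^{-1})\cdot n\,d\sigma .
$$
Let $\eps>0$. By \eqref{ConvG}, if $\|f\|_{C^2}$ and $1-\lambda$ are small enough, this derivative differs from $\int_\Sigma G_\O f\cdot n\,d\sigma$ by at most $\eps\|f\|_{L^\infty(\Sigma)}$, for all $\theta$. We apply the mean value theorem and let $\lambda\to1$. By Step 3, $J(T_\lambda(\O))\to J(\O)$ and $J(T_\lambda(\O_f))\to J(\O_f)$. This proves \eqref{Expansion}.

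Finally, \eqref{C} fails at a point of $K_n$ exactly when $\operatorname{rank}A\leq1$ and $\operatorname{tr}A\geq8/(3R)$. This condition is closed, so by compactness $\O_f$ satisfies \eqref{C} for small $f$. We may thus apply \eqref{ConvG} to $\O_f$ and obtain $G_{\O_f}$ as the limit of $G_{T_\lambda(\O_f)}$. The latter is within $\eps$ of $G_\O$ in $L^1(\Sigma)$ when $\|f\|_{C^2}$ and $1-\lambda$ are small. Theorem \ref{ThmMain} is proved. \fin

\section{Planar results beyond the threshold}\label{Sec-Sharp}

In this section we test the necessity of \eqref{C}. We take $d=2$ and an inclusion $\O$ of class $C^3$ for which \eqref{C} fails. We fix a $C^3$ field $f$ with $f\cdot n>0$ on $K$, so that $\O_{sf}\Subset\Omega$ for small $s>0$.

Call $P\in K_n$ \emph{singular} if the curvature $k$ at $P$ satisfies $Rk\geq8/3$. Singular points form a closed set and are isolated in $K$, so there are finitely many. At such a point we define $\alpha\in(0,1/2]$ and $\beta\in(1/2,1]$ by
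$$
\alpha(\alpha+1)=\frac2{Rk},\qquad\beta=\alpha+\frac12=\sqrt{\frac14+\frac2{Rk}} .
$$
The exponent $\alpha$ is the one found in \cite{DYZ1}, where the problem in the gap is also reduced to a degenerate equation in one dimension less. The value $Rk=8/3$ is the one at which $|x|^{\alpha-1}$ ceases to be square integrable.

The equation $((1+\xi^2)\phi')'=\alpha(\alpha+1)\phi$ has a regular singular point at infinity, with exponents $\alpha$ and $-\alpha-1$. The moduli of its nonzero even and odd solutions increase on $(0,\infty)$. We may therefore normalize an even solution $\phi_0$ and an odd solution $\phi_1$ by $\phi_i\sim\xi^\alpha$ at $+\infty$, and then $\phi_i'\sim\alpha\xi^{\alpha-1}$. We put
$$
m_i=\frac k\beta\Big(\frac2k\Big)^\beta\int_\R|\phi_i'|^2\quad\text{if }\beta<1,\qquad m_i=\frac12\quad\text{if }\beta=1 .
$$

\begin{theorem}\label{ThmSharp}
\emph{(i)} At each singular point $P$ there are continuous linear forms $\gamma_0,\gamma_1$ on $\mathscr D(\cL^{9/8})$ such that, on $\Sigma$ and in the coordinates $(x,y)$ centered at $P$,
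\begin{equation}\label{Sing}
z_\S-z_\O=\big(\gamma_0(z)+\gamma_1(z)\operatorname{sgn}x\big)|x|^\alpha+O(|x|^{3/4}).
\end{equation}

\emph{(ii)} Set $\mathfrak b_P(z,\tilde z)=\sum_{i=0,1}m_i\gamma_i(z)\gamma_i(\tilde z)$ and $\cM_P=\int_0^T\mathfrak b_P(v(t),g(t))\,dt$. Let $\mathcal P$ be the set of singular points with the largest curvature $k$, and let $\beta$ be their exponent. Then, as $s\downarrow0$,
$$
J(\O_{sf})-J(\O)=-\Big(\sum_{P\in\mathcal P}\cM_P\,\big((f\cdot n)(P)\big)^\beta+o(1)\Big)\times
\begin{cases}s|\log s|&\text{if }Rk=8/3,\\ s^\beta&\text{if }Rk>8/3.\end{cases}
$$

\emph{(iii)} Let $\O$ be the disc of radius $r$ and center $(r,c)$, with $r<c\leq1/2$ and $R\geq8r/3$, and let $P=(0,c)$. Then $\cM_P\neq0$ for all $T$ outside a bounded set without accumulation point in $(0,\infty)$. For these $T$, $|J(\O_{sf})-J(\O)|/s\to\infty$.
\end{theorem}

\begin{remark}
By (iii), the inequality $Rk<8/3$ in Theorem \ref{ThmMain} cannot be replaced even by $Rk\leq8/3$. We prove this optimality for $d=2$ only, which is the setting of \cite{ADEJM}. \fin
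\end{remark}

\subsection{Proof of Theorem \ref{ThmSharp}, parts (i) and (ii)}

Objects attached to $\O_{sf}$ carry the index $s$. For $z\in\mathscr D(\cL_s^{9/8})$ we put $N=N(z)=\|(1+\cL_s)^{9/8}z\|$. Constants do not depend on the small parameter $s>0$.

\step{Step 1: Global bounds.}

We claim that
\begin{equation}\label{Global}
\|z\|_{L^\infty(\Omega)}+\|z_\O\|_{W^{1,6}(\Sigma_s)}\leq CN .
\end{equation}
For $\varphi\in V_s$, \eqref{Trace} and \eqref{Vertical} bound the traces of $\varphi$ on $\Sigma_s$ and on $\partial\Omega$ in $L^2$ by $C\|\varphi\|_{V_s}$. The embedding $BV(\R^2)\subset L^2(\R^2)$, applied to $\varphi^2$ extended by zero, gives $\|\varphi\|_{L^4}\leq C\|\varphi\|_{V_s}$. For a Dirichlet form, this inequality implies $\|e^{-t(1+\cL_s)}\|_{L^2\to L^\infty}\leq C/t$ for all $t>0$ \cite[Theorem 2.4.2]{Davies}. Since $(1+\cL_s)^{-9/8}$ is a multiple of $\int_0^\infty t^{1/8}e^{-t}e^{-t\cL_s}dt$, the first bound follows.

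By Green's formula, the trace of $z_\O$ is the sum of three terms. The Newtonian potential of $\cL_sz/\kappa$ is locally in $H^2(\R^2)$, so its trace is in $W^{1,6}$. The single layer potential of the bounded function $[z]/(\kappa R)$ is in $W^{1,6}(\Sigma_s)$, because the Hilbert transform is bounded on $L^6$. The double layer potential of $z_\O$ is Lipschitz, because its kernel is $C^1$ on a $C^3$ curve. This proves \eqref{Global}.

\step{Step 2: Weighted bounds at a singular point.}

Let $P$ be singular. Put $\ell^2=2s(f\cdot n)(P)/k$ and $\varrho=(\ell^2+x^2)^{1/2}$. On a small interval $B$ we have
$$
h=\tfrac k2\varrho^2+O(\varrho^3),\qquad h'=O(\varrho),\qquad h''=O(1).
$$
In $Q$ we write $z$ for $z_\S$. We claim that
\begin{equation}\label{Weighted}
\int_Q\Big(\varrho^{-1/2}\big(|\Delta z|^2+|\nabla z|^2\big)+\varrho^{3/2}|D^2z|^2\Big)\leq CN^2 .
\end{equation}
Below, $\chi(x)$ is a fixed cutoff, and $B$ is shrunk after each use of it.

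By \eqref{Vertical}, $\|\varrho^{-1}F\|_{L^2(Q)}\leq C\|(1+\cL_s)^{1/2}F\|$. Interpolation gives $\|\varrho^{-1/4}F\|_{L^2(Q)}\leq C\|(1+\cL_s)^{1/8}F\|$, and $F=\cL_sz$ gives the bound on $\Delta z$. For the bound on $\nabla z$, we test the equation with $\chi^2\varrho^{-1/2}z$, and use \eqref{Global} and $\int_Q\varrho^{-5/2}+\int_B\varrho^{-1/2}\leq C$. Then \eqref{Rellich}, with $\zeta=\chi\varrho^{3/4}$, gives $\int_B\varrho^{3/2}|\widehat{\nabla z}|^2\leq CN^2$.

Next let $Z=\zeta z$, with $\zeta$ of the same form. We have $\partial_yZ=0$ on the wall, and
$$
\nu:=\widehat{\partial_yZ}-h'\,\widehat{\partial_xZ}=\zeta\mu[z]/R-h'\zeta'\,\widehat z .
$$
The bounds already obtained show that $\Delta Z$ in $L^2(Q)$, and $\widehat{\partial_xZ}$ and $\nu'$ in $L^2(B)$, have norms at most $CN$. Integrating $|D^2Z|^2=|\Delta Z|^2-2\det D^2Z$ by Stokes' formula, as in \cite[Section 3.1]{Grisvard}, we find
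$$
\int_Q|D^2Z|^2=\int_Q|\Delta Z|^2+\int_B\big(h''\,|\widehat{\partial_xZ}|^2+2\nu'\,\widehat{\partial_xZ}\big)\leq CN^2 .
$$
Since $\zeta'\nabla z$ and $\zeta''z$ are bounded by $CN$ in $L^2(Q)$, \eqref{Weighted} follows.

\step{Step 3: Reduction to a differential system.}

Consider the functions of $x$ given by $w=-[z]$ and $q=\frac2k\int_0^h\partial_xz\,dy$. They satisfy
$$
w'=\widehat{\partial_xz}+h'\,\widehat{\partial_yz}-(\widehat{z_\O})',\qquad q'=\frac2k\Big(\frac{\mu w}R+\int_0^h\Delta z\,dy\Big).
$$
We apply \eqref{Vertical} to $\partial_xz$ and to $\partial_yz$, recalling that the latter vanishes on the wall. This gives
\begin{equation}\label{System}
w'=q/\varrho^2+r_1,\qquad q'=\alpha(\alpha+1)w+\varrho\,r_2,
\end{equation}
with
$$
r_1^2+r_2^2\leq C\Big(N^2+|(\widehat{z_\O})'|^2+\int_0^h\big(|\Delta z|^2+|\nabla z|^2+\varrho^2|D^2z|^2\big)dy\Big).
$$
By \eqref{Global}, \eqref{Weighted} and H\"older's inequality, $\int_B\varrho^{-1/2}(r_1^2+r_2^2)\leq CN^2$.

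Let $(w_*,q_*)$ be the solution of \eqref{System} which vanishes at $x=0$, and put $M=(\alpha+1)|w_*|+|q_*|/\varrho$. For $x>0$,
$$
M'\leq\frac{\alpha+1-\varrho'}\varrho\,M+C(|r_1|+|r_2|).
$$
The coefficient of $M$ has the primitive $\log((x+\varrho)^{\alpha+1}/\varrho)=\alpha\log\varrho+O(1)$. As $\alpha\leq1/2$, Gronwall's lemma and the Cauchy--Schwarz inequality give
$$
M(x)\leq C\varrho^\alpha\int_0^x\varrho^{-\alpha}(|r_1|+|r_2|)\leq CN\varrho^{3/4}.
$$
The same bound holds for $x<0$. With $\psi_i(x)=\ell^\alpha\phi_i(x/\ell)$, we conclude that
\begin{equation}\label{Decomp}
w=\gamma_0^s(z)\psi_0+\gamma_1^s(z)\psi_1+w_*,\qquad|w_*|\leq CN\varrho^{3/4},\qquad\|w_*'\|_{L^2(B)}\leq CN,
\end{equation}
for some numbers $\gamma_i^s(z)$. As $s\to0$, $\psi_0\to|x|^\alpha$ and $\psi_1\to|x|^\alpha\operatorname{sgn}x$. Evaluating \eqref{Decomp} at the two ends of $B$, we get $|\gamma_i^s(z)|\leq CN$.

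Now let $z\in\mathscr D(\cL^{9/8})$, and let $z_s$ be any family with $(1+\cL_s)^{9/8}z_s\to(1+\cL)^{9/8}z$ in $L^2(\Omega)$. By \eqref{Calculus} and Lemma \ref{LemRes}, $[z_s]\to[z]$ in $L^2(\Sigma)$. Hence every cluster point of $(\gamma_0^s(z_s),\gamma_1^s(z_s))$ satisfies \eqref{Sing}. That relation determines the coefficients. This proves (i), and also
\begin{equation}\label{ConvGamma}
\gamma_i^s(z_s)\to\gamma_i(z).
\end{equation}

\step{Step 4: The expansion of $J$.}

We return to $z\in\mathscr D(\cL_s^{9/8})$. Since $|\psi_i'|\leq C\varrho^{\alpha-1}$, the $\psi_i$ are bounded in $W^{1,p}(B)$ for some $p>1$, hence in $H^{1/2}(B)$. So $[z]$ is bounded by $CN$ in $H^{1/2}$ near the singular points. Outside any fixed neighborhood of these points, \eqref{Local} and local regularity bound $z_\S$ in $H^1(\Sigma_s)$ by $C(N+\|U\|_{H^2})$. A partition of unity, \eqref{H2} and interpolation then give $\|U\|_{H^2}\leq CN$, as in Lemma \ref{LemH1}. Thus the trace of $z_\S$ is bounded by $CN$ in $H^1$ away from the singular points.

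By \eqref{Trace}, multiplication by $\one_{\S_s}$ is uniformly bounded on $V_s$. Hence \eqref{Time-v} yields, also for $s=0$,
\begin{equation}\label{TimeN}
N(v_s(t))\leq Ct^{-7/8},\qquad N\big(e^{-(\tau-t)\cL_s}\one_{\S_s}v_s(\tau)\big)\leq C(\tau-t)^{-5/8}\tau^{-1/4},\qquad N(g_s(t))\leq C .
\end{equation}
By \eqref{Calculus} and dominated convergence, \eqref{ConvGamma} applies to $v_s(t)$ and to $g_s(t)$.

We now apply \eqref{Interior} at $\O_{sf}$. All the terms of \eqref{Grad} stay bounded in $L^1$, except the last one near the singular points. Therefore
$$
\frac d{ds}J(\O_{sf})=-2\sum_{P\text{ singular}}\int_0^T\!\!\int_B(\widehat{v_{s,\S}})'\,(\widehat{g_{s,\S}})'\,\big((f\cdot n)(P)+O(\varrho)\big)\,dx\,dt+O(1).
$$
We insert \eqref{Decomp} and use \eqref{Global}. We have $\int_B\psi_0'\psi_1'=0$ by parity, $\int_B\varrho|\psi_i'|^2\leq C$, and
$$
\int_B|\psi_i'|^2\sim\ell^{2\alpha-1}\int_\R|\phi_i'|^2\quad\text{if }\alpha<\tfrac12,\qquad\int_B|\psi_i'|^2\sim\tfrac14|\log s|\quad\text{if }\alpha=\tfrac12 .
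$$
The terms containing $w_*$ or the inner traces are of the order of the square roots of these quantities at most. By \eqref{ConvGamma}, \eqref{TimeN} and dominated convergence, the contribution of $P$ to the derivative is
$$
-\big(\cM_P+o(1)\big)\big((f\cdot n)(P)\big)^\beta\times\begin{cases}|\log s|&\text{if }\beta=1,\\ \beta s^{\beta-1}&\text{if }\beta<1,\end{cases}
$$
where $\beta$ is the exponent of $P$. The points of $\mathcal P$ have the smallest exponent. We integrate in $s$ and use $J(\O_{sf})\to J(\O)$ to obtain (ii). \fin

\subsection{A test case: the disc against a lateral wall}

We prove (iii). The $L^2\to L^\infty$ bound on $e^{-t\cL_s}$ passes to the limit, so $e^{-t\cL}$ is a Hilbert--Schmidt operator and $\cL$ has discrete spectrum. The modulus of a first eigenfunction is again a first eigenfunction. By the strong maximum principle and Hopf's lemma, it is positive in both connected sets $\S$ and $\O$. So the first eigenvalue $\lambda_1$ is simple. Let $\Psi>0$ be the normalized eigenfunction.

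\step{Step 1: The coefficient $\gamma_1(\Psi)$ is nonzero.}

We use a reflection, as is classical in obstacle placement problems \cite{HKK}. On $\Omega\cap\{x_2<c\}$ put
$$
w(x_1,x_2)=\Psi(x_1,2c-x_2)-\Psi(x_1,x_2).
$$
Its negative part $w^-$ vanishes for $x_2=0$ and for $x_2=c$. Extended by zero, $w^-$ and its mirror image belong to $V$. Testing the eigenvalue equation with both and subtracting, we get $a(w^-,w^-)=\lambda_1\|w^-\|^2$. Thus $w^-$ is a multiple of $\Psi$. Since it vanishes for $x_2>c$, it is zero.

So $w\geq0$. The function $w_\S$ is superharmonic in the connected set $\S\cap\{x_2<c\}$ and positive on $\Gamma_0$, hence positive inside. By Hopf's lemma and the boundary conditions, it is also positive on the parts of $\Sigma$ and of the wall which bound the cusp below $P$.

Take the local coordinates $x=c-x_2$, $y=x_1$, and let $\underline w=\operatorname{Re}(x+iy)^{2/3}$. This function is harmonic, and $\partial_y\underline w=0$ on the wall. On $\Sigma$, with $k=1/r$,
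$$
\partial_n\underline w+\frac{\underline w}R=\Big(\frac1R-\frac{5k}9+o(1)\Big)x^{2/3}\qquad\text{as }x\downarrow0 .
$$
Since $1/R\leq3k/8$, this is negative on some interval $0<x\leq x_0$. Choose $\eps>0$ such that $\eps\underline w<w_\S$ on the closed section $\{x=x_0\}$ of the cusp. Since $w\geq0$ in both phases, we have $E(\eps\underline w-w_\S,\varphi)\leq0$ on the cusp $\{0<x<x_0\}$, for all $\varphi\geq0$ in $H^1$ which vanish near its two ends. The cutoff argument of Lemma \ref{LemRes} extends this to $\varphi=(\eps\underline w-w_\S)^+$, which is therefore zero. Hence $\widehat{w_\S}\geq\frac\eps2x^{2/3}$ for small $x>0$.

On the other hand, \eqref{Global} passes to the limit, so $\Psi_\O$ is H\"older continuous of exponent $5/6$ on $\Sigma$. Then \eqref{Sing} gives $\widehat{w_\S}=-2\gamma_1(\Psi)x^\alpha+O(x^{3/4})$. As $2/3<3/4$, we must have $\gamma_1(\Psi)\neq0$. In particular $\mathfrak b_P(\Psi,\Psi)>0$.

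\step{Step 2: Dependence on $T$.}

By \eqref{Def-ug}, \eqref{TimeN} and Fubini's theorem,
$$
\frac{d\cM_P}{dT}=\int_0^T\mathfrak b_P\big(v(t),e^{-(T-t)\cL}\one_\S v(T)\big)\,dt .
$$
After the substitution $t=\theta T$, the integrand is holomorphic for $\operatorname{Re}T>0$ and is bounded, locally in $T$, by $C\theta^{-7/8}(1-\theta)^{-5/8}$. So $\cM_P$ is real analytic on $(0,\infty)$.

Put $m=U_M\int_\Omega\Psi>0$. By \eqref{Time-v} and the spectral gap, there is $\eps>0$ such that, for all $t>0$ and $\varphi\in V$,
$$
N\big(e^{\lambda_1t}v(t)+m\Psi\big)\leq Ct^{-7/8}e^{-\eps t},\qquad
N\Big(e^{-t(\cL-\lambda_1)}\varphi-\Psi\int_\Omega\varphi\Psi\Big)\leq Ct^{-5/8}e^{-\eps t}\|\varphi\|_V .
$$
Taking $\varphi=\one_\S v(T)$, we deduce that
$$
e^{2\lambda_1T}\,\frac{d\cM_P}{dT}=m^2\,\|\Psi\|_{L^2(\S)}^2\,\mathfrak b_P(\Psi,\Psi)\,T+O(1)\qquad\text{as }T\to\infty .
$$
Hence $\cM_P$ is strictly increasing for large $T$. Its zeros therefore form a bounded set, and by analyticity they do not accumulate in $(0,\infty)$. With (ii), this proves (iii). \fin

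\end{document}
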